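# Beyond the Collapse: Deep Spectral Hypergraph Networks Are Locally Universal for Almost Every Labelling

Claude

*Autonomous unpublished manuscript*

## Abstract

The T-Spectral hypergraph layer convolves along axes indexed by an arbitrary labelling of the nodes, and one such layer is known to collapse to a clique expansion. We show that deep networks of these layers move between two extremes. A network that is exactly permutation equivariant at all sizes collapses too, whatever its depth, order and nonlinearities. Under a random labelling of an $N$-node hypergraph of bounded degree, however, every network is within $O(N^{-1/2})$ of an equivariant limit, and these limits are locally universal. Given self-loops and two non-degeneracy conditions, a network of depth $O(r+\log(1/\varepsilon))$ computes any function of the radius-$r$ neighbourhood to accuracy $\varepsilon$. The expected number of nodes where it fails is bounded independently of $N$. No level of the Weisfeiler–Leman hierarchy therefore bounds the architecture. The proof identifies the t-product with message passing on an abelian lift and reconstructs the hypergraph from that lift. We also prove the conjecture that the sum is the only equivariant fixed readout at every order, and show that one ReLU makes exact evaluation #P-hard.

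## 1 Introduction

Deep T-Spectral networks can use all of the local structure of a hypergraph, provided that equivariance is required only for almost every labelling. The t-product was brought to hypergraphs to retain the group information that clique expansions lose (Peña-Peña et al., 2023; Wang et al., 2025). Anonymous (2026) showed that the released layer loses it anyway, because summing its output slices leaves only a weighted clique expansion. They also showed that the printed (symmetrised) layer keeps higher-order terms, damped by $1/N$. This leaves open whether a deep t-product network can extract substantial higher-order information that is independent of the labelling.

The difficulty is that a hidden nonlinearity mixes all frequencies. The output then depends on sums of node labels, which have no meaning for the hypergraph.

These sums have a simple description. At order three, the t-product sends a message along each arc

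$$(j,z)\longrightarrow (j',z+\delta_a),\qquad \{j,j',a\}\text{ a hyperedge},$$

of a graph on $V\times\mathbb Z^V$ that involves no labelling. The labelling only decides which features are written on this graph. A labelling sorted by feature writes a locally constant field, and the network collapses. A typical labelling writes a nearly independent field, from which the network can recover the hypergraph. We prove three groups of results.

1. **Automatic equivariance and local universality** (§3–§4). For any weights, the output under a random labelling concentrates on an explicit equivariant function (Theorem 1). Our main result is that these functions approximate every local function, uniformly in $N$ (Theorem 2). Both results hold at every order, for the released and the printed product.
2. **Exact equivariance forces the collapse** (§5.1). Every equivariant network built on the released product equals a network on the clique expansion (Theorem 3). We also prove Conjecture 1 of Anonymous (2026) on fixed readouts (Theorem 4).
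3. **The cost of a nonlinearity** (§5.2). Exact evaluation becomes #P-hard when the order is part of the input. Approximate evaluation of a fixed network needs no dense tensor.

## 2 Background: deep T-Spectral networks

**Inputs.** Fix an order $M\ge3$ and put $T=M-2$. An *input* is a hypergraph $\mathcal H=(V,E)$ on $N$ nodes, with distinct hyperedges of size at most $M$, together with features $\chi:V\to\Sigma$ from a finite alphabet. Let $\mu$ be the law of the feature of a uniformly random node. A *loop* is a singleton hyperedge. Each node lies in at most $\Delta\ge1$ hyperedges other than loops.

Distances are measured in the clique expansion. The rooted ball $B_r(i)$ consists of the nodes within distance $r$ of $i$, their features, and the hyperedges contained among them. A function $F(\mathcal H,i)$ is *$r$-local* if it depends only on the isomorphism type of $B_r(i)$.

**The adjacency tensor.** Following Banerjee et al. (2017), let $w_c$ be $c$ divided by the number of surjections $[M]\to[c]$. An $M$-tuple whose set of entries is a hyperedge of size $c\ge2$ has value $w_c$ in the symmetric tensor $A$. Note that $w_c\le\frac12$. A loop at $j$ gives $A[j,\dots,j]=\lambda$. The standard value is $\lambda=1$, and we allow any fixed $\lambda\ge1$. All other entries vanish.

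We write entries as $A[j,j',a]$ with $a\in V^T$. The weighted clique expansion is $\bar A[j,j']=\sum_aA[j,j',a]$.

**The two t-products.** A *labelling* is a bijection $\pi:V\to\{1,\dots,N\}$. We treat the t-product (Kilmer and Martin, 2011) in both forms distinguished by Anonymous (2026).

| product | tube group $G$ | signs $\Omega$ |
|---|---|---|
| released | $\mathbb Z_N$ | $\{1\}$ |
| printed (symmetrised) | $\mathbb Z_{2N+1}$ | $\{1,-1\}$ |

For $\sigma\in\Omega$, the site $p=\sigma\pi(v)\in G$ *reads* node $v$, and we put $\chi^\pi(p)=\chi(v)$. In the printed case, site $0$ reads a blank letter. An encoder $\phi:\Sigma\to\mathbb R^d$ is extended by $\phi(\text{blank})=0$. Up to constant factors, the interaction signal and the product are, for $k\in G^T$,

$$X[j,k]=\phi(\chi(j))\odot\phi(\chi^\pi(k_1))\odot\dots\odot\phi(\chi^\pi(k_T)),$$

$$(A*Y)[j,k]=\sum_{j',a}\ \sum_{\sigma\in\Omega^T}A[j,j',a]\;Y\big[j',\,k-(\sigma_t\pi(a_t))_{t\le T}\big].\tag{1}$$

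**Networks.** A network of depth $L\ge1$ consists of an encoder and maps $f_0,\dots,f_L$. These act on the channel vector at each pair $(j,k)$, and $f_L$ is scalar:

$$Y_0=f_0(X),\qquad Y_\ell=f_\ell(Y_{\ell-1},\,A*Y_{\ell-1}),\qquad Z_i^\pi=N^{-T}\sum_{k\in\{1,\dots,N\}^T}Y_L[i,k].\tag{2}$$

Thus skip connections are allowed, the sum readout is scaled to a mean, and the same maps are used for all $N$. The maps are arbitrary, except in a *ReLU network*, where they are ReLU multilayer perceptrons. Permutation equivariance means that $Z_i^\pi$ does not depend on $\pi$.

Throughout, $C$ denotes constants depending only on $M$, $\Delta$, $|\Sigma|$ and the parameter $\eta$ of §4.

## 3 Equivariance for typical labellings

### 3.1 The t-product is message passing on a lift

**Definition 1 (Lift).** The weighted digraph $\Gamma$ has vertices $(j,z)$, where $j\in V$ and $z=(z_1,\dots,z_T)\in(\mathbb Z^V)^T$. Such a vertex lies *over* $j$, at *position* $z$. Each nonzero entry $A[j,j',a]$ and each $\sigma\in\Omega^T$ give arcs

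$$(j,z)\to(j',z+s),\qquad s=(\sigma_1\delta_{a_1},\dots,\sigma_T\delta_{a_T}),$$

of weight $A[j,j',a]$. Here $\delta_v$ is a unit vector. We call $s$ a *step* from $j$ to $j'$, with *tuple* $a$.

Since $A$ is symmetric, a step from $j$ to $j'$ is also a step from $j'$ to $j$. We call this *reversal*.

Given a node $i$, the *root* is $o=(i,0)$. Let $\Gamma_q$ consist of the vertices and arcs on walks of length at most $q$ from $o$. It has at most $K^q$ vertices, where $K=(2\Delta M)^M$.

A *field* $\xi$ consists of $T$ functions $\xi_t$ from $\mathbb Z^V$ to letters. It defines the signal

$$X^\xi(j,z)=\phi(\chi(j))\odot\phi(\xi_1(z_1))\odot\dots\odot\phi(\xi_T(z_T)).$$

Define $Y_\ell^\xi$ on $\Gamma$ by the recursion (2), replacing $A*$ by the operator $\mathbf A$ that takes the weighted sum over out-neighbours.

**Proposition 1 (Slices are fields).** *Write $\langle y,\pi\rangle=\sum_vy(v)\pi(v)$. Then $Y_L[i,k]=Y_L^\xi(o)$ for the field $\xi_t(y)=\chi^\pi(k_t-\langle y,\pi\rangle)$.*

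*Proof.* We have $Y_\ell^\xi(j,z)=Y_\ell[j,(k_t-\langle z_t,\pi\rangle)_t]$. This holds by definition at $\ell=0$, and by (1) and induction afterwards. □

For a fixed network, $Y_L^\xi(o)$ takes finitely many values over all inputs and fields. Let $\beta$ be the largest absolute value.

### 3.2 Two equivariant limits

Averaging over a field chosen without reference to $\pi$ gives an equivariant function. We need two such averages.

* $Z_i^\infty=\mathbb E\,Y_L^\xi(o)$, where all the letters $\xi_t(y)$ are independent with law $\mu$.
* $\bar Z_i=\mathbb E\,Y_L^\xi(o)$, where each $\xi_t$ is a constant function and the $T$ constants are independent with law $\mu$.

On a constant field, hidden states do not depend on position, and $\mathbf A$ acts as $|\Omega|^T\bar A$. So $\bar Z$ is an average of message-passing networks on the clique expansion.

**Theorem 1 (Automatic equivariance).** *For either product, every network, input and node $i$, a uniformly random labelling satisfies*

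$$\mathbb E_\pi\big(Z_i^\pi-Z_i^\infty\big)^2\le\beta^2C^L/N.$$

Proof: Appendix A. The network is run on a single labelling, and its own readout does the averaging.

## 4 Local universality

### 4.1 The Pasch configuration

Take $\mathcal H_A=\{123,145,246,356\}$ and $\mathcal H_B=\{124,135,236,456\}$, which Anonymous (2026) use to hold the released layer at chance. Add a loop at every node. The two hypergraphs still share $\bar A$.

For the released product, the two-step walks from $(3,0)$ end at the following positions, where $ab$ stands for $\delta_a+\delta_b$.

| | ending over node 1 | ending over node 2 |
|---|---|---|
| $\mathcal H_A$ | 12, 13, 23, 46 | 12, 13, 23, 45 |
| $\mathcal H_B$ | 13, 15, 35, 46 | 23, 26, 36, 45 |

Let two channels indicate the anchor nodes 1 and 2, and multiply these channels of $A*A*X$. The product is a sum over pairs of walks, one from each column, and the total weight of the pairs is determined by $\bar A$.

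A pair ending at a common position contributes zero, since one position cannot carry both anchor features. Every other pair contributes its weight times the same positive constant, in expectation. Hence $Z_3^\infty$ is strictly smaller in $\mathcal H_A$. By Theorem 1, two t-products and one multiplication solve the task on a large, randomly labelled batch.

### 4.2 Every local function

Distinct nodes $j,j'$ are *twins* if $\sum_vA[j,v,a]=\sum_vA[j',v,a]$ for all $a\in V^T$.

**Definition 2.** Fix $\eta\in(0,1)$. An input is *non-degenerate* if it has a loop at every node, has no twins, and satisfies $\mu(\alpha)\le1-\eta$ for every letter $\alpha$.

Once loops are present, twins are exceptional. At $a=(j,\dots,j)$, the left side is $\lambda$ plus a nonnegative rational. The right side is $2w_2\mathbf 1[\{j,j'\}\in E]+qw_3$, where $q$ counts the size-three hyperedges containing both nodes. It follows that:

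* if $\lambda$ is irrational, there are never twins;
* if $\lambda=1$, there are none when any two nodes share at most one hyperedge;
* if $\lambda=1$ and $M\ge4$, there are none when $q\le8$ for all pairs, because $w_2\le\frac17$ and $w_3\le\frac1{12}$.

**Theorem 2 (Local universality).** *Let $r\ge1$, let $0<\varepsilon<\frac12$, and let $F$ be any $r$-local function with values in $[0,1]$. For either product there is a ReLU network of depth at most $C(r+\log(1/\varepsilon))$ such that, on every non-degenerate input of any size,*

$$|Z_i^\infty-F(\mathcal H,i)|\le\varepsilon/2\quad\text{for all }i,$$

$$\mathbb E_\pi\,\#\big\{i:\ |Z_i^\pi-F(\mathcal H,i)|>\varepsilon\big\}\le(2^r/\varepsilon)^C.$$

Proof: Appendix B.

Conversely, $Z^\infty$ is $L$-local once $\mu$ is fixed. On non-degenerate inputs with a given $\mu$, the limits of networks and the local functions therefore have the same uniform closure. The radius may also grow with $N$. If $2^r/\varepsilon\le N^{1/(2C)}$, at most $\sqrt N$ nodes fail in expectation.

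**Beyond Weisfeiler–Leman.** For each $k$, Cai et al. (1992) construct two non-isomorphic connected coloured graphs, with bounded degree and bounded colour classes, that the $k$-dimensional test cannot distinguish. This remains true after adding loops and taking many disjoint copies. The resulting inputs are non-degenerate, and Theorem 2 separates them.

### 4.3 Degenerate inputs

*Constant features.* The field is then constant, so $Z^\infty=\bar Z$.

*No loops.* For the Pasch pair without loops, $\tau=(1\,6)(2\,5)(3\,4)$ satisfies $A_B[j,j',\tau a]=A_A[j,j',a]$. Permuting the coordinates of $z$ identifies the two lifts. Every network, of any depth, then has the same $Z^\infty$ on both.

*Twins.* Let $M=3$ and $\lambda=1$. Consider a component made of loops and triples, with constant features, in which each pair lies in exactly two triples. There $\sum_vA[j,v,a]=1$ for all $j,a$. By induction the hidden states do not depend on $j$, and all such components on the same nodes give the same outputs.

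## 5 Limits of exactness

### 5.1 Exact equivariance

Theorem 2 cannot hold for every labelling.

**Theorem 3 (Collapse at every depth).** *Fix any network.*

*(a) For either product, every input and node $i$ have a labelling with $|Z_i^\pi-\bar Z_i|\le\beta C^L/N$.*

*(b) Use the released product. Let a class of inputs contain all disjoint unions of copies of each of its members. If relabelling changes no output on this class by more than $\varepsilon\ge0$, then $|Z_i^\pi-\bar Z_i|\le\varepsilon$ throughout the class. In particular, the network is equivariant on the class if and only if $Z^\pi=\bar Z$ there.*

*Proof.* (a) Let $U$ be the set of nodes within distance $L$ of $i$, so $|U|\le K^L$. Give them the labels $1,\dots,|U|$, and sort the remaining nodes into at most $|\Sigma|$ runs of equal feature. Every position in $\Gamma_L$ has $|\langle z_t,\pi\rangle|\le L|U|$.

For all but $C^L$ values $\kappa\in\{1,\dots,N\}$, the interval of radius $L|U|$ about $\kappa$ lies inside one run. If this holds for each $k_t$, the field of Proposition 1 agrees on $\Gamma_L$ with the constant field $\xi_t\equiv\chi^\pi(k_t)$. Averaging these constant fields over all $k$ gives exactly $\bar Z_i$. The exceptional $k$ form a fraction at most $TC^L/N$.

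(b) Take $m$ copies of an input labelled by $\pi$. Give copy $q\in\{0,\dots,m-1\}$ of node $v$ the label $\pi(v)+qN$. By induction on (2), the hidden state at a copy of $j$ and slice $k$ is the original state at $(j,k\bmod N)$. The output at a copy of $i$ is thus $Z_i^\pi$.

Copying does not change $\bar Z_i$. By (a), another labelling of the union gives an output within $\beta C^L/(mN)$ of $\bar Z_i$. Let $m\to\infty$. □

For the printed product, part (a) shows that the $1/N$ damping of higher-order terms affects every fixed equivariant network.

Theorem 3(b) compares different sizes. At a single size one can also weight the slices. Use the released product on nodes $\mathbb Z_N$, with one channel $x$, and set $Z_w[i]=\sum_kw_k(A*X)[i,k]$. Conjecture 1 of Anonymous (2026) says that, for $N\ge M$, only multiples of the sum are equivariant on single-hyperedge tensors. They prove this for $M=3$, $N\ge5$. Hyperedges of size two already suffice in general.

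**Theorem 4 (Fixed readouts at every order).** *Let $N\ge M\ge3$. Suppose $Z_w$ is equivariant, for all $x\ge0$, on the order-$M$ tensors of single two-node hyperedges. Then $Z_w$ is a constant multiple of the sum readout.*

Proof: Appendix C.

### 5.2 Exact evaluation

The linear layer can be evaluated exactly in time linear in the incidence data (Anonymous, 2026). This does not extend to one hidden unit.

**Proposition 2.** *For the released product, with $M$ and two integer feature channels given as input, computing*

$$\sum_k\operatorname{ReLU}\big((A*X)[i,k]_1-(A*X)[i,k]_2\big)$$

*is #P-hard, even when there is only one hyperedge.*

Proof: Appendix D.

Approximation remains possible. Proposition 1 computes $Y_L[i,k]$ from at most $K^L$ vertices. By Hoeffding's inequality, $O(\beta^2\varepsilon^{-2}\log N)$ random slices give all outputs to accuracy $\varepsilon$ with probability at least $1-1/N$. For a fixed network, degree bound and accuracy, this takes $O(N\log N)$ time, whereas the dense tensor has $N^M$ entries.

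## 6 Related work

The closest work is Anonymous (2026), which proves the one-layer collapse and supplies the Pasch task. Ji et al. (2026) study the order sensitivity of Fourier transforms along a sample axis. Jiang et al. (2026) bound local hypergraph networks by hypertree width, assuming that no operation depends on node order. Theorem 2 concerns networks that lose this dependence only in the limit.

Injected random features make graph networks universal at a fixed size (Abboud et al., 2021) and locally universal at bounded degree (Sato et al., 2021). Averaging over orderings or features restores equivariance (Murphy et al., 2019; Kanatsoulis et al., 2025). Nerem et al. (2026) build identifiers from random bits along attached paths, an idea close to our Lemma 1. In these works the random values belong to nodes. Here they belong to positions, which different nodes share and which change as a walk revisits a node. Recovering the nodes and hyperedges is the additional problem solved by Lemma 2.

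The lift is a voltage graph in the sense of Gross (1974), and recovering its base is in the spirit of the Torelli theorem for graphs (Caporaso and Viviani, 2010). We use the standard simulation of colour refinement by networks (Xu et al., 2019). The sorted labelling in Theorem 3 resembles the homogeneous orders of Göös et al. (2013).

## 7 Limitations and future work

**Limitations.** Theorem 2 is about expressivity and gives no guarantee on training. It uses loops, skip connections, bounded degree and a finite alphabet. Its layers are lookup tables, and its constants are large. The guarantees for typical labellings require shuffling the nodes, since an order inherited from a dataset may be correlated with the features.

**Future work.** We do not know whether Theorem 2 holds for twin-free hypergraphs without loops, or whether skip connections can be removed.

## 8 Conclusion

A deep T-Spectral network is message passing on a lift, averaged over fields supplied by the labelling. Sorted labellings supply constant fields and reduce it to the clique expansion. Typical labellings supply independent fields, which make it asymptotically equivariant and locally universal.

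## A Proof of Theorem 1

**The idea.** Two random slices usually read disjoint sets of random nodes, so they behave like two independent fields.

**Setting.** Let $U$ be the set of nodes within distance $L$ of $i$. Let $W$ be the set of vectors $z_t$ occurring in $\Gamma_L$. Then $|U|\le K^L$ and $|W|\le TK^L$. Each $y\in W$ is supported on $U$ and has $\|y\|_1\le L$. The value $Y_L^\xi(o)$ depends only on the field on $W$. We may assume $N\ge2|U|$, since the bound is otherwise trivial.

Draw $\pi$ and slices $k,k'\in\{1,\dots,N\}^T$ independently and uniformly. Their fields use the $n=2T|W|$ sites $p=\kappa-\langle y,\pi\rangle$, where $y\in W$ and $\kappa$ is one of the $2T$ coordinates of $k,k'$. Call the draw *generic* if these sites read $n$ distinct nodes outside $U$. This event depends only on $k$, $k'$ and $\pi|_U$.

**Most draws are generic.** Failure requires one of $O(n^2+n|U|)$ congruences modulo $|G|$, of two kinds.

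1. $\langle y-y',\pi\rangle\equiv0$ with $y\ne y'$. Some node has a coefficient $b$ with $1\le|b|\le2L$. Given the other labels in $U$, its label is uniform on more than $N/2$ values, and at most $|b|$ of them solve the congruence. The probability is at most $4L/N$.
2. One of the following, with $\sigma\in\Omega$: $p\equiv\sigma p'$ for sites with different coordinates $\kappa$; $p\equiv\sigma\pi(u)$ with $u\in U$; or, in the printed case, $p\equiv-p'$ for sites with the same $\kappa$. The last includes $p\equiv0$. Each determines one coordinate $\kappa$ from the other variables, as $2$ is invertible modulo $2N+1$. The probability is at most $1/N$.

**Conclusion.** Given generic values of $k,k',\pi|_U$, the nodes read form a uniform sequence of $n$ distinct nodes of $V\setminus U$. The same law results from $n$ independent uniform nodes of $V$, conditioned on an event of probability at least $1-(n^2+n|U|)/N$. So the two fields on $W$ are jointly within total variation $C^L/N$ of independent letters of law $\mu$. By Proposition 1,

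$$\mathbb E(Z_i^\pi-Z_i^\infty)^2=\mathbb E\big[(Y_L[i,k]-Z_i^\infty)(Y_L[i,k']-Z_i^\infty)\big]$$

is the mean of a function of these two fields. That function is bounded by $4\beta^2$ and has mean zero for independent letters. The bound follows after enlarging $C$. □

## B Proof of Theorem 2

**The idea.** An independent field gives the vertices of the lift distinct colours, so the network sees the lift as a graph. Repeating a step moves far in one direction of $\mathbb Z^V$. Comparing these directions identifies first the nodes and then the hyperedges.

### B.1 Colours

Let $\phi$ send the letters to distinct primes. Then $X^\xi(j,z)$ determines the multiset

$$c_0(j,z)=\{\!\{\chi(j),\xi_1(z_1),\dots,\xi_T(z_T)\}\!\}.$$

Let $c_{n+1}(v)$ consist of $c_n(v)$ and, for each colour $\gamma$, the total weight of the arcs from $v$ to vertices with $c_n=\gamma$. Each $c_n$ takes finitely many values over all inputs.

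If $Y_n$ is the one-hot encoding of $c_n$, then $(Y_n,\mathbf AY_n)$ encodes $c_{n+1}$. A ReLU perceptron realises any map on a finite set. Hence any $[0,1]$-valued function of $c_L$ is $Y_L^\xi$ for some ReLU network. Clipping the last layer ensures $\beta\le1$, including on fields with blanks.

From now on the input is non-degenerate and the letters of the field are independent with law $\mu$.

**Lemma 1 (Separation).** *If $v=(j,z)$ and $v'=(j',z')$ are reachable from the root and $z\ne z'$, then $\Pr[c_n(v)=c_n(v')]\le(1-\eta)^n$.*

*Proof.* Choose $t$ with $z_t\ne z'_t$. After possibly exchanging $v$ and $v'$, we find a step $s$ out of $j$ with the following property. For every $q\ge1$, no vertex reachable from $v'$ in at most $q$ steps has $t$-th component $y_q:=z_t+qs_t$.

* *Printed product.* Take a loop step whose sign on axis $t$ agrees with that of $(z_t-z'_t)(j)$, either sign if this is zero. Then $\|y_q-z'_t\|_1>q$.
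* *Released product, with $z_t,z'_t$ of unequal coordinate sums.* Let $z_t$ have the larger sum, and take the loop. Every step raises the sum by exactly one.
* *Released product, with equal sums.* Some node $b$ has $z_t(b)<z'_t(b)$. The vectors differ in at least two coordinates, so the component of the root has at least two nodes. Thus $j$ lies in a hyperedge besides its loop, and some step out of $j$ has $a_t\ne b$. Then $y_q(b)<z'_t(b)$, and coordinates never decrease.

By reversal, $s$ can be repeated. So $y_q$ is reached from $v$ in $q$ steps. It is not reached sooner, since $\|y_q-z_t\|_1=q$.

Put $g=\log X^\xi$. By induction, $c_q$ determines $\mathbf A^qg$. Equal colours $c_n$ therefore imply

$$(\mathbf A^qg)(v)=(\mathbf A^qg)(v'),\qquad q=1,\dots,n.$$

These equations are affine in the variables $\log\phi(\xi_{t'}(y))$. The variable $\log\phi(\xi_t(y_q))$ has a positive coefficient on the left of equation $q$. It appears neither on the right of that equation nor in an earlier one.

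Condition on all other letters, and reveal $\xi_t(y_1),\dots,\xi_t(y_n)$ in order. At stage $q$, at most one letter satisfies equation $q$, and it has probability at most $1-\eta$. □

### B.2 Reconstruction

Put $m=2T+2$ and $\rho=r+T+mT$.

**Lemma 2 (The lift determines the ball).** *Let $(\mathcal H,i)$ and $(\mathcal H',i')$ have loops at all nodes, and let $R\ge6\rho+1$. Any isomorphism $\Psi:\Gamma_R\to\Gamma'_R$ of rooted weighted digraphs induces an isomorphism $\theta:B_r(i)\to B_r(i')$ of rooted hypergraphs, ignoring features. If $v\in\Gamma_r$ lies over $j$, then $\Psi v$ lies over $\theta j$.*

*Proof.* The map $\Psi$ preserves distance from the root. It also preserves loop arcs, because they are the only arcs of weight greater than $\frac12$.

**Step 1: nodes.** We claim that $v=(j,z)$ and $v'=(j',z')$ in $\Gamma_\rho$ satisfy $j=j'$ if and only if the following holds.

> (∗) For every walk of $4\rho+1$ loop arcs from $v$, there is such a walk from $v'$ for which some vertex is reachable from both endpoints in at most $\rho$ steps.

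Suppose $j=j'$, and use the same loop steps from both vertices. Let $u$ be their sum. By reversal, a walk from the root to $v'$ can be run backwards from any vertex over $j$. This adds $z'$ to the position and ends over $i$. The same holds for $v$ and $z$. So both endpoints reach $(i,z+z'+u)$ within $\rho$ steps.

Suppose $j\ne j'$, and take loop steps from $v$ with all signs positive. Consider coordinate $j$ on the first axis. Within $\rho$ steps of the first endpoint it is at least $-\rho+(4\rho+1)-\rho=2\rho+1$. Loops at $j'$ do not change it, so within $\rho$ steps of the second endpoint it is at most $2\rho$. Thus (∗) fails.

All walks in (∗) lie in $\Gamma_R$, so $\Psi$ preserves (∗) in both directions. It therefore induces a bijection $\theta$ between the nodes within distance $\rho$ of $i$ and those within distance $\rho$ of $i'$. The nodes under $\Gamma_q$ are exactly those within distance $q$, so $\theta$ preserves distance from the root.

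**Step 2: straight walks.** Call a walk *straight* if its steps are all equal and its nodes alternate between $j$ and $j'$, possibly with $j=j'$. We claim that $\Psi$ preserves straightness for walks of length $q$ starting in $\Gamma_{\rho-q}$.

Every step has Euclidean norm $\sqrt T$. So $q$ steps sum to $qs$ only if all of them equal $s$. A straight walk is thus the only walk with its endpoints and node sequence.

By Step 1, its image alternates between $\theta j$ and $\theta j'$ and has the same uniqueness property. If two steps of the image differed, reversal would let us exchange them, giving a second such walk. Hence the image is straight.

**Step 3: hyperedges.** Let $e$ be a hyperedge of $B_r(i)$ with $|e|\ge2$. Choose a tuple $(j,j',a)$ with $j\ne j'$ whose set of entries is $e$. Choose $v\in\Gamma_r$ over $j$, and any sign vector $\sigma$. Let $P$ be the straight walk of length $m$ from $v$ that alternates between $j$ and $j'$, with tuple $a$ and signs $\sigma$. By Step 2, $\Psi P$ is straight, with some tuple $a'$.

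Let $S$ and $S'$ be the sets of entries of $a$ and $a'$. We show that $S'\subseteq\theta S$.

Let $n_b$ be the multiplicity of $b$ in $a$. Since $S\subseteq e$, some sequence $Q$ of at most $T$ steps starts over $j$ and visits every node of $S$. Consider two walks from $v$.

* $P_1$ follows $P$. It then takes a straight walk of length $m$ between $j$ and $j'$ for each of the other $T-1$ cyclic rotations of $a$, keeping the signs $\sigma$. Finally it follows $Q$. This is possible because $m$ is even.
* $P_2$ follows $Q$, and inserts $mn_b$ loop steps with signs $\sigma$ at its first visit to each $b\in S$.

In both walks, the steps outside $Q$ sum to $m\sigma_t\sum_bn_b\delta_b$ on axis $t$. So the walks end at the same vertex. Both have length at most $mT+T=\rho-r$.

Their images therefore have a common displacement $y$. Fix an axis $t$ and put

$$\nu=\sum_{b\in S}|y_t(\theta b)|.$$

By Steps 1 and 2, the run inserted at $b$ maps to a straight run of loops over $\theta b$, which contributes $\pm mn_b\delta_{\theta b}$ on axis $t$. At most $T$ other steps occur in $\Psi P_2$. Hence

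$$\nu\ge mT-T.$$

If $a'_t\notin\theta S$, the first $m$ steps of $\Psi P_1$ contribute nothing to $\nu$. Then

$$\nu\le m(T-1)+T.$$

Together these give $m\le2T$, a contradiction. So $S'\subseteq\theta S$.

The same argument applied to $\Psi^{-1}$ and the straight walk $\Psi P$ gives the reverse inclusion. Thus $\theta e$ is the set of entries of $(\theta j,\theta j',a')$, which is a hyperedge of $\mathcal H'$. By symmetry, $\theta^{-1}$ also preserves hyperedges. Loops are present at all nodes, so $\theta$ is an isomorphism. □

### B.3 Assembling the network

Choose the least positive integer $h$ with $K^r|\Sigma|(1-\eta^T)^h\le\varepsilon/4$. Put $R=\max(6\rho+1,\,r+h)$. Choose the least $n$ with $K^{2R+2}(1-\eta)^n\le\varepsilon/4$, and put $L=n+1+R$. Then $L\le C(r+\log(1/\varepsilon))$.

Call a field *good* for a rooted input if the following hold.

1. Vertices of $\Gamma_{R+1}$ at different positions have different colours $c_n$.
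2. For each $v\in\Gamma_r$, lying over a node $j$, the letter $\chi(j)$ is the only one common to all multisets $c_0(u)$ with $u$ reachable from $v$ by at most $h$ loop arcs.

Condition 1 fails with probability at most $\varepsilon/4$, by Lemma 1 and a union bound. For condition 2, follow $h$ loop steps with positive signs. The vertices visited use disjoint sets of field letters. A letter other than $\chi(j)$ is absent from each of their multisets, independently, with probability at least $\eta^T$. So condition 2 also fails with probability at most $\varepsilon/4$.

**A good field names the vertices.** We claim that $c_{n+1}$ is injective on $\Gamma_R$. Two vertices with equal colours have the same position, say $(j,z)$ and $(j',z)$. Among their out-neighbours, $c_n$ determines position. So the two vertices send the same total weight to each position $z+s$.

If $s$ has tuple $a$, these weights are $\sum_vA[j,v,a]$ and $\sum_vA[j',v,a]$. There are no twins, so $j=j'$.

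**The root colour determines the ball.** Name each vertex of $\Gamma_R$ by its colour $c_{n+1}$. By induction on $q$, the colour $c_L(o)$ determines the set of colours $c_{L-q}$ at the ends of $q$-step walks from $o$. For $q<R$ we have $L-q\ge n+2$. Each such colour then gives the name of its vertex, the names of its out-neighbours, and the arc weights. Hence $c_L(o)$ determines $\Gamma_R$, together with $c_0$, up to isomorphism.

Suppose that two rooted non-degenerate inputs with good fields have the same root colour. Lemma 2 makes their $r$-balls isomorphic, and condition 2 shows that this isomorphism preserves features. So they have the same value of $F$.

**Conclusion.** Assign that value to each root colour arising from a good field, and assign zero to all other colours. By §B.1, a ReLU network with $\beta\le1$ computes this function. It returns $F(\mathcal H,i)$ on every good field, so $|Z_i^\infty-F(\mathcal H,i)|\le\varepsilon/2$.

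By Theorem 1 and Markov's inequality, each node has error greater than $\varepsilon$ with probability at most $4C^L/(\varepsilon^2N)$. Summing over the $N$ nodes and using the bound on $L$ proves the theorem. □

## C Proof of Theorem 4

**Setting.** Put $Q(y)=\sum_kw_ky_{k_1}\cdots y_{k_T}$. Since $(A*X)[i,k]$ is symmetric in $k_1,\dots,k_T$, the readout depends on $w$ only through $Q$. It suffices to prove that $Q$ is a multiple of $(\sum_vy_v)^T$.

Let $(\mathsf Sx)_v=x_{v-1}$, and put $Q_u(x)=Q(\mathsf S^ux)$ and $Q_{uv}(x)=Q(\mathsf S^ux+\mathsf S^vx)$. For the hyperedge $\{u,v\}$, up to a fixed positive factor,

$$Z_w[u]=(x_u+x_v)Q_{uv}(x)-x_uQ_u(x).$$

**Step 1: the two terms are separately equivariant.** Let a permutation $p$ act by $(Px)_{p(v)}=x_v$. Put

$$D_u=Q_{p(u)}(Px)-Q_u(x),\qquad D_{uv}=Q_{p(u)p(v)}(Px)-Q_{uv}(x).$$

Equivariance at $u$ and at $v$ gives the polynomial identities

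$$x_uD_u=(x_u+x_v)D_{uv}=x_vD_v.$$

So $x_uD_u$ does not depend on $u$, and it is divisible by all $N$ variables. Its degree is at most $M-1<N$. Hence $D_u=D_{uv}=0$.

**Step 2: $Q$ is symmetric.** In $\mathsf S^ux$, the entry $x_u$ sits at coordinate $2u$. Taking $p$ with $p(u)=u$ shows that $Q$ is invariant under all permutations fixing $2u$. The stabilisers of the distinct coordinates $0$ and $2$ generate the symmetric group, so $Q$ is symmetric. This settles $T=1$. From now on $N\ge4$.

**Step 3: two reflections.** Fix $x$, let $y=x+\mathsf Sx$, and put

$$\psi(s)=Q\big(y+s(\delta_0-\delta_2)\big)=Q_{01}\big(x+s(\delta_0-\delta_1)\big).$$

By Step 1, $Q_{01}$ is invariant under exchanging $x_0$ and $x_1$, so $\psi(s)=\psi(x_1-x_0-s)$. By Step 2, $\psi(s)=\psi(y_2-y_0-s)$. The polynomial $\psi$ therefore has period

$$(y_2-y_0)-(x_1-x_0)=x_2-x_{-1}.$$

This is nonzero for generic $x$, because $N\ge4$. So $\psi$ is constant, and $g=(\partial_0-\partial_2)Q$ vanishes on the image of $I+\mathsf S$.

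**Step 4: $g=0$.** For odd $N$, that image is the whole space.

For even $N$, it is the hyperplane $\sum_v(-1)^vy_v=0$. Since $g$ is invariant under permutations fixing $0$ and $2$, it vanishes on all $\binom{N-2}{N/2}$ images of this hyperplane. It also vanishes on $y_0=y_2$, by symmetry of $Q$. These are at least $N-2$ distinct hyperplanes, while $\deg g\le T-1\le N-3$. So $g=0$.

By symmetry, all partial derivatives of $Q$ agree. Thus $Q$ is a homogeneous polynomial in $\sum_vy_v$, as required. □

## D Proof of Proposition 2

Computing the permanent of a $T\times T$ matrix $B$ with entries in $\{0,1\}$ is #P-hard (Valiant, 1979). By finding a perfect matching, we either learn that $\operatorname{per}B=0$ or permute the columns so that the diagonal is all ones.

Put $b_t=t+2Tt^2$. The differences $b_s-b_t$ with $s\ne t$ are distinct: the residue modulo $2T$ determines $s-t$, and the value then determines $s+t$.

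Let $D=b_T$, $N=4D$, $u_t=D+b_t$ and $i=3D$. On nodes $\mathbb Z_N$, take the single hyperedge $\{i,0,u_1,\dots,u_T\}$. The first channel is $T\delta_0$. The second channel $y$ has $y_{u_s-u_t}=B_{st}$ and is zero elsewhere, so $y_0=1$. This instance has size polynomial in $T$.

All differences $u_s-u_t$ lie in $(-D,D)$, so both channels vanish at every $u_t$. Only $j'=0$ therefore contributes to (1) at node $i$, and $a$ runs over the orderings of $u_1,\dots,u_T$.

If $k$ is such an ordering, the two output channels are $w_MT^{T+1}$ and $w_M\operatorname{per}B$. For any other $k$, the first is zero and the second is nonnegative. Since $\operatorname{per}B\le T^{T+1}$, the sum in the proposition equals

$$w_M\,T!\,\big(T^{T+1}-\operatorname{per}B\big),$$

which determines the permanent. □
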